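# MATROID REINFORCEMENT BY REVERSE DELETION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $r$ be the rank function of a matroid on $E$, and let $k$ be a positive integer. Barahona and Kerivin proved that the system $x(S)\ge k(r(E)-r(E\setminus S))$, $0\le x\le u$, is totally dual integral, and that its extreme points are integer when $u$ is integer. They also solved the associated linear program combinatorially, using a subroutine of Cunningham. We give a shorter proof of these three results. Starting at $x=u$, we lower the components in order of decreasing cost. Optimality follows from weak duality and the fact that a union of tight sets is tight.

## 1. Introduction

The graphs with $k$ edge-disjoint spanning trees were characterized in [Tutte, 1961] and [Nash-Williams, 1961]. The extension to a matroid $M=(E,r)$ is due to [Edmonds, 1965]. Write $\bar S=E\setminus S$ and, for a positive integer $k$,

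$$g(S)=k\big(r(E)-r(\bar S)\big).$$

Then $M$ has $k$ disjoint bases exactly when $|S|\ge g(S)$ for all $S\subseteq E$.

Suppose that up to $u(e)$ copies of each element $e$ can be bought, at a cost of $d(e)$ each. The *reinforcement problem*, posed for graphs in [Cunningham, 1985], asks for a cheapest purchase containing $k$ disjoint bases. Its linear program is

$$\text{minimize } dx \tag{1}$$

subject to

$$x(S)\ge g(S),\quad\text{for all } S\subseteq E, \tag{2}$$

$$0\le x\le u, \tag{3}$$

where $x(S)=\sum_{e\in S}x(e)$. Each $u(e)$ is a nonnegative rational or $\infty$. Costs may have either sign, except that we require $d(e)\ge0$ when $u(e)=\infty$, since otherwise there is no optimum.

It was shown in [Barahona and Kerivin, 2002] that (2)–(3) is totally dual integral (TDI), that its extreme points are integer if the finite bounds $u(e)$ are integer, and that a combinatorial algorithm solves (1)–(3) in at most $|E|$ iterations. This note gives a direct proof of all three statements.

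There are three established approaches to compare it with.

- Barahona and Kerivin use dual ascent. They obtain each ascent direction from a min-max relation for an auxiliary linear program, prove that successive directions are nested, and establish primal feasibility at the end.
- Polymatroid theory absorbs the bounds into a new set function, proves that this function is again sub- or supermodular, and applies the greedy theorem to it. The dual solution must then be translated back to the original inequalities. See [Edmonds, 1970], [Frank and Tardos, 1988] and [Schrijver, 2003, Chapter 44].
- The method of [Edmonds and Giles, 1977] uncrosses an optimal dual solution and then uses total unimodularity. This gives the integrality statements, but no combinatorial algorithm.

The proof below needs no auxiliary program, derived set function, greedy theorem or total unimodularity. The primal vector satisfies (2)–(3) from the start, and the dual vector is feasible by definition. Only the equality of their values has to be checked.

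The ingredients are classical. Discarding expensive elements first goes back to [Kruskal, 1956]. Lowering components from their upper bounds under supermodular constraints appears in [Frank, 1992], where the weighted case is treated through generalized polymatroids. A related use is in [Truong and Poggi-Corradini, 2024]. Lowering combined with the merging of tight sets is used, for unit costs and without bounds, in [Baïou and Barahona, 2021, Section 4]. Lemma 1 is standard, and placing cost differences on a chain of sets is the dual construction of [Edmonds, 1970]. Both also occur in [Barahona and Kerivin, 2002]. Our contribution is only the short argument that combines these ideas directly on (2)–(3).

The optimality proof uses two properties of $g$. One is $g(\emptyset)=0$. The other is the *supermodular inequality*

$$g(A)+g(B)\le g(A\cup B)+g(A\cap B), \tag{4}$$

which is the submodularity of $r$ applied to $\bar A$ and $\bar B$.

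Section 2 describes how to lower one component. Section 3 contains the algorithm and the proof.

## 2. A basic operation

Let $\bar x$ satisfy (2)–(3), with infinite components allowed. Call a set $S$ *tight* if $\bar x(S)=g(S)$. The empty set is tight, and every component in a tight set is finite.

Fix an element $e$. If the other components are held fixed, the inequalities (2) that involve $e$ amount to $x(e)\ge\lambda$, where

$$\lambda=\max\big\{g(T)-\bar x(T\setminus\{e\}) : e\in T\subseteq E\big\}. \tag{5}$$

This maximum is finite, since $T=\{e\}$ is allowed. To *lower* $e$ is to replace $\bar x(e)$ by $\max\{\lambda,0\}$. The new vector still satisfies (2)–(3). If the new value is positive, then any set $T$ attaining (5) is now tight.

To compute (5), put $B=\bar T$ and $y=\bar x/k$. The problem becomes

$$\text{minimize } r(B)-y(B) \tag{6}$$

in the matroid with $e$ deleted. Any other element with an infinite component must belong to $B$, so it is contracted first. The same computation, with nothing deleted, decides whether $u$ satisfies (2). Given an independence oracle and $y\ge0$, the combinatorial algorithm of [Cunningham, 1984] solves (6) in strongly polynomial time. Barahona and Kerivin rely on the same algorithm, and we need it only for the running time.

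**Lemma 1.** *If $A$ and $B$ are tight, then so is $A\cup B$.*

*Proof.* By (2) and (4),

$$\bar x(A\cup B)=\bar x(A)+\bar x(B)-\bar x(A\cap B)\le g(A)+g(B)-g(A\cap B)\le g(A\cup B).$$

The opposite inequality is (2). □

## 3. Reinforcement

The dual of (1)–(3) is

$$\text{maximize } \sum_S\gamma(S)g(S)-\sum_e u(e)\beta(e) \tag{7}$$

subject to

$$\sum_{S\ni e}\gamma(S)\le d(e)+\beta(e),\quad\text{for all } e\in E, \tag{8}$$

$$\gamma\ge0,\quad\beta\ge0. \tag{9}$$

When $u(e)=\infty$, the variable $\beta(e)$ must be zero, and $u(e)\beta(e)$ is read as zero.

If $u$ violates (2), so does every $x\le u$, and the problem is infeasible. Otherwise start with $\bar x=u$ and $S_0=\emptyset$. List the elements of nonnegative cost as $e_1,\dots,e_m$, with costs $d_1\ge\dots\ge d_m$, and put $d_{m+1}=0$.

For $i=1,\dots,m$, skip $e_i$ if it belongs to $S_{i-1}$, and lower it otherwise. If it is lowered and its new value is positive, let $S_i=S_{i-1}\cup T$, where $T$ attains (5). In all other cases let $S_i=S_{i-1}$.

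A component never changes after its element has entered one of these sets. So, by Lemma 1 and induction, each $S_i$ is tight when it is formed and stays tight. The final vector $\bar x$ therefore has the following properties.

- **(a)** The sets $S_0\subseteq S_1\subseteq\dots\subseteq S_m$ are tight.
- **(b)** If $e_i\in S_{i-1}$, then $\bar x(e_i)=u(e_i)$.
- **(c)** If $e_i\notin S_i$, then $\bar x(e_i)=0$.

Each $\bar x(e_i)$ is finite by (a) and (c). The elements of negative cost keep their finite values $u(e)$. Hence $\bar x$ is a feasible solution of (1)–(3).

Define $\bar\gamma$ by placing the weight $d_i-d_{i+1}$ on $S_i$ for $i=1,\dots,m$, adding the weights when sets coincide. Put

$$p(e)=\sum_{S\ni e}\bar\gamma(S),\qquad \bar\beta(e)=\max\{p(e)-d(e),\,0\}. \tag{10}$$

Then (8) and (9) hold. Since the sets are nested, the sum in (10) telescopes: $p(e)=d_j$, where $j$ is the first index with $e\in S_j$, or $j=m+1$ if there is none.

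**Theorem 2.** *Suppose that (2)–(3) is feasible and that $d(e)\ge 0$ whenever $u(e)=\infty$. Then $\bar x$ is optimal for (1)–(3), and $(\bar\gamma,\bar\beta)$ is optimal for (7)–(9). The system (2)–(3) is TDI, and if the finite bounds $u(e)$ are integer, then all its extreme points are integer.*

*Proof.* We claim that

$$p(e)>d(e)\ \Rightarrow\ \bar x(e)=u(e),\qquad\quad p(e)<d(e)\ \Rightarrow\ \bar x(e)=0. \tag{11}$$

If $d(e)<0$, then $p(e)>d(e)$ and $\bar x(e)=u(e)$, as required. Otherwise let $e=e_i$, and write $p(e)=d_j$ as above. If $d_j>d_i$, then $j<i$, so $e_i\in S_{i-1}$ and (b) applies. If $d_j<d_i$, then $j>i$, so $e_i\notin S_i$ and (c) applies. This proves (11).

In particular, $\bar\beta(e)>0$ only if $u(e)=\bar x(e)<\infty$, so $(\bar\gamma,\bar\beta)$ is dual feasible. By (11), every element satisfies $d(e)\bar x(e)=p(e)\bar x(e)-u(e)\bar\beta(e)$. Summing over $e$ and using (a), we get

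$$d\bar x=\sum_S\bar\gamma(S)\bar x(S)-\sum_e u(e)\bar\beta(e)=\sum_S\bar\gamma(S)g(S)-\sum_e u(e)\bar\beta(e).$$

Both solutions are therefore optimal, by weak duality.

If $d$ is integer, so are $\bar\gamma$ and $\bar\beta$. Thus the system is TDI.

If the finite bounds are integer, then by induction every value (5) is an integer, and so $\bar x$ is integer. Every extreme point is the unique optimum for some cost vector $d$, and hence equals the vector $\bar x$ constructed for that $d$. □

The construction is summarized below.

**Algorithm R**

- **Step 0.** If $u$ violates (2), report infeasibility and stop. Otherwise set $\bar x=u$, $\bar\gamma=0$, $S=\emptyset$, and sort the elements of nonnegative cost as above.
- **Step 1.** For $i=1,\dots,m$ do the following.
  - If $e_i\notin S$, lower $e_i$, and if its new value is positive, replace $S$ by $S\cup T$, where $T$ attains (5).
  - Add $d_i-d_{i+1}$ to $\bar\gamma(S)$.
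- **Step 2.** Compute $\bar\beta$ from (10), and return $\bar x$ and $(\bar\gamma,\bar\beta)$.

After the feasibility test there are at most $|E|$ iterations, and each solves (6) at most once. This completes the proof of the three results. We close with two remarks that the proof does not use.

**Remark 1.** Barahona and Kerivin take $d\ge0$, and they minimize $r(B)-y(B)$ over $B\ni e$ only for $y$ in the matroid polytope. This can be cheaper than (6), for instance in graphic matroids. When $d\ge0$, the vector $\bar x$ can also be found with $|E|$ operations of that kind.

Indeed, (a) and (c) give $kr(E)\le\bar x(E)=g(S_m)\le kr(E)$. So (2) says that $\bar x(B)\le kr(B)$ for all $B$, with equality for each $B=\bar S_i$. It follows that

$$\bar x(e_i)=\min\Big\{u(e_i),\ \min_{B\ni e_i}\big(kr(B)-\bar x(B\cap\{e_{i+1},\dots,e_m\})\big)\Big\}.$$

Here "$\le$" holds because $0\le \bar x\le u$. Equality follows from (b) if $e_i\in S_{i-1}$, and otherwise from (c) with $B=\bar S_{i-1}$. Evaluated for $i=m,\dots,1$, this formula is the greedy method of [Cunningham, 1985]. For any $u\ge0$ it produces a vector with $0\le x\le u$ and $x(B)\le kr(B)$ for all $B$. The problem is feasible exactly when this vector has $x(E)=kr(E)$, so no separate test is needed.

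**Remark 2.** The proof of Theorem 2 applies unchanged to any integer valued $g$ that satisfies (4) and $g(\emptyset)=0$. Replacing $g(S)$ by $g(S)-|S|$ and taking $u=\infty$ gives the variant in [Frank and Tardos, 1988], where $x(e)$ counts additional copies of $e$.

## References

[Baïou and Barahona, 2021] Baïou, M. and Barahona, F. (2021). On some algorithmic aspects of hypergraphic matroids. arXiv:2111.05699.

[Barahona and Kerivin, 2002] Barahona, F. and Kerivin, H. (2002). Matroid reinforcement. IBM Research Report RC22634.

[Cunningham, 1984] Cunningham, W. H. (1984). Testing membership in matroid polyhedra. *J. Combin. Theory Ser. B*, 36:161–188.

[Cunningham, 1985] Cunningham, W. H. (1985). Optimal attack and reinforcement of a network. *J. ACM*, 32:549–561.

[Edmonds, 1965] Edmonds, J. (1965). Lehman's switching game and a theorem of Tutte and Nash-Williams. *J. Res. Nat. Bur. Standards Sect. B*, 69B:73–77.

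[Edmonds, 1970] Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach, New York.

[Edmonds and Giles, 1977] Edmonds, J. and Giles, R. (1977). A min-max relation for submodular functions on graphs. *Ann. Discrete Math.*, 1:185–204.

[Frank, 1992] Frank, A. (1992). Augmenting graphs to meet edge-connectivity requirements. *SIAM J. Discrete Math.*, 5:25–53.

[Frank and Tardos, 1988] Frank, A. and Tardos, É. (1988). Generalized polymatroids and submodular flows. *Math. Programming*, 42:489–563.

[Kruskal, 1956] Kruskal, J. B. (1956). On the shortest spanning subtree of a graph and the traveling salesman problem. *Proc. Amer. Math. Soc.*, 7:48–50.

[Nash-Williams, 1961] Nash-Williams, C. St. J. A. (1961). Edge-disjoint spanning trees of finite graphs. *J. London Math. Soc.*, 36:445–450.

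[Schrijver, 2003] Schrijver, A. (2003). *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, Berlin.

[Truong and Poggi-Corradini, 2024] Truong, H. and Poggi-Corradini, P. (2024). Matroid reinforcement and sparsification. arXiv:2408.00173.

[Tutte, 1961] Tutte, W. T. (1961). On the problem of decomposing a graph into $n$ connected factors. *J. London Math. Soc.*, 36:221–230.
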